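# Identifying latent state transitions from $K+1$ regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noise regimes are needed to identify a nonlinear dynamical system with $K$ latent dimensions. Existing nonparametric guarantees based on regime changes need $2K+1$. We show that for generic noise laws $K+1$ regimes identify the process noise and the transition function, and, when the transitions are decomposed, the latent states. This holds for all smooth invertible dynamics and observation maps, and the learned model is not confined to a parametric class. The number $K+1$ is optimal: identifiability fails on an open set of noise laws with $K$ regimes, and for all noise laws with fewer. For Gaussian noise we give an explicit matrix condition under which $K+1$ regimes suffice.

## 1 Introduction

We study how much the operating conditions of a dynamical system must vary before its law of motion can be recovered from sensory data. Consider a boat filmed from the shore. Its $K$-dimensional state is hidden in the video, the waves supply random impulses, and the distribution of these impulses depends on the weather. Each weather condition, or *regime*, requires its own recordings, so we would like to use as few as possible.

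**Identifiability.** Independent sources cannot be recovered from a single nonlinear mixture (Hyvärinen and Pajunen, 1999). Hyvärinen et al. (2019) recover them from $2K+1$ regimes, assuming that $2K$ vectors of first and second derivatives of the log-densities are linearly independent. Teshima et al. (2020) conjectured that this *sufficient variability* condition can be relaxed. Its first-order half needs only $K+1$ regimes, but in nonparametric models it has been used to identify blocks of sources rather than single sources (Wendong et al., 2023; Zheng and Zhang, 2023).

Component-wise results with fewer regimes rely on extra structure. Examples are exponential-family or Gaussian-mixture model classes (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020; Wu, 2026), regimes that change one source at a time (Wendong et al., 2023), and triangular mixing (Montagna and Locatello, 2026).

**Identifiability in dynamical systems.** Morioka et al. (2021) use sufficient variability to identify the innovations of an observed autoregression, and Yao et al. (2021, 2022) use it to identify latent states. The closest work is Hızlı et al. (2024, Theorem 2), who identify states, noise and transition function together. They assume decomposed transitions and impose sufficient variability on both the states and the noise. Ye et al. (2026) allow more general effects of the regime and still need $2K+1$ regimes. Wang et al. (2026) need only two, for continuous-time systems with additive Brownian noise.

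**Contributions.** We prove that the second-order half of sufficient variability is generically unnecessary (**Theorem 1**). This gives the conclusion of Hızlı et al. from $K+1$ regimes, with no variability assumption on the states (**Theorem 2**). A lower bound shows that $K+1$ is the exact generic threshold (**Theorem 3**). We also give two explicit criteria (**Proposition 4** and **Theorem 5**). To our knowledge, the threshold is new for static nonlinear ICA as well.

## 2 An identifiable framework with few regimes

We describe the model and the assumptions, and then state the main results. Throughout, $K\ge2$, *smooth* means $C^\infty$, and diffeomorphisms are smooth.

### 2.1 The generative model

We use the model of Hızlı et al. (2024). Given an observed regime $u\in\mathcal U$,

$$
s_t\sim p^u,\qquad z_t=f(z_{t-1},s_t),\qquad x_t=g(z_t),\qquad t=1,\dots,T.
$$

Here $T\ge2$, $s_t,z_t\in\mathbb R^K$ and $x_t\in\mathbb R^D$. Given $u$, the variables $z_0,s_1,\dots,s_T$ are independent. The set $\mathcal U$ may be finite or infinite. Hats denote a learned model of the same form.

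A diffeomorphism of $\mathbb R^K$ is **trivial** if it is a permutation composed with an element-wise map.

### 2.2 Identifiability theory

The first four assumptions are smooth versions of those of Hızlı et al. They concern both models.

* *(A0)* **Distribution matching.** For every $u$, the two models give the same law to $x_{1:T}$.
* *(A1)* **Invertibility.** The maps $g,\hat g$ are smooth embeddings with the same image. The augmented transition $(s,z)\mapsto(f(z,s),z)$ is a diffeomorphism of $\mathbb R^{2K}$, and likewise for $\hat f$.
* *(A2)* **Decomposed transitions** (used only where stated). The components $f_k(z,s)$ and $\hat f_k(z,s)$ depend on $s$ only through $s_k$.
* *(A3)* **Conditionally independent noise.** We have $p^u(s)=\prod_k\exp q_k^u(s_k)$ with smooth $q_k^u$, and likewise for $\hat p^u$.

We call any collection of densities of the form in (A3) a **product family**. Fix a reference index $0$ and put

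$$
\gamma_k=(q_k^u-q_k^0)_{u\ne0},\qquad \Gamma(s)=\sum_k\gamma_k(s_k)=\Big(\log\frac{p^u(s)}{p^0(s)}\Big)_{u\neq0}.
$$

Assumption (A5) of Hızlı et al., in its discrete or continuous version, makes the $2K$ vectors $\gamma_k'(s_k),\gamma_k''(s_k)$ linearly independent at every $s$. Their (A4) does the same for the densities of $z_t$ given $z_{t-1}$. Each forces $|\mathcal U|\ge2K+1$. We consider instead the following condition, which can hold with $K+1$ regimes.

* *(V)* **First-order variability.** The vectors $\gamma_1'(s_1),\dots,\gamma_K'(s_K)$ are linearly independent for a dense set of $s$.

A product family is **rigid** if every diffeomorphism of $\mathbb R^K$ that sends all its members to product densities is trivial.

**Remark.** Condition (V) alone does not imply rigidity. The family $\mathcal N(0,I),\mathcal N(e_1,I),\dots,\mathcal N(e_K,I)$ satisfies (V), yet every rotation sends it to a product family. Theorem 1 shows that such families are exceptional.

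### 2.3 Main theoretical results

Let $N=(2K+2)^K$. Let $\Theta$ be the space of trigonometric polynomials of degree at most $N$, with Lebesgue measure. All proofs are in Appendix A.

**Theorem 1 (Generic rigidity).**

*(a) There is a nonzero polynomial $P_K$, depending only on $K$, with the following property. A product family $p^0,\dots,p^K$ is rigid whenever*

$$
P_K\Big(\big((q_k^u)^{(n)}(s_k)\big)_{1\le k\le K,\ 0\le u\le K,\ 1\le n\le N}\Big)\ne0
$$

*for a dense set of $s$. In particular, take any such family, add $\theta_k^u\in\Theta$ to each $q_k^u$, and renormalize. The result is rigid for almost every $(\theta_k^u)$.*

*(b) Let $(p^u)_{u\in\mathcal U}$ be any product family satisfying (V). For almost every $\theta\in\Theta^K$, the tilted family*

$$
p_\theta^u(s)\propto p^u(s)\exp\sum_k\theta_k(s_k)
$$

*is rigid.*

The tilt in (b) is common to all regimes, so it changes $\Gamma$ only by a constant. Thus the way the regimes differ can be arbitrary, subject to (V). Genericity is required only of the true noise law, and never of the learned model.

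Under (A2), the laws of $f(z,s)$ with $s\sim p^u$ form a product family indexed by $(z,u)$. We call it the *transition family*.

**Theorem 2 (Identifiability of the transition function).** *Assume (A0), (A1) and (A3), and let $h=g^{-1}\circ\hat g$.*

*(a) If the noise family $(p^u)$ is rigid, there is a trivial map $\kappa$ such that*

$$
\hat f(\hat z,\hat s)=h^{-1}\big(f(h(\hat z),\kappa(\hat s))\big)\quad\text{for all }\hat z,\hat s. \tag{1}
$$

*Thus the recovered variables satisfy $z_t=h(\hat z_t)$ and $s_t=\kappa(\hat s_t)$. If (A2) also holds, then $h$ is trivial.*

*(b) If (A2) holds and the transition family is rigid, then (1) holds with $h$ and $\kappa$ trivial.*

*(c) If the noise family is not rigid, then for every $f,g$ some learned model satisfies (A0), (A1), (A3) and (1) with a nontrivial $\kappa$.*

Theorems 1 and 2(a) give the full conclusion of Hızlı et al. from $K+1$ generic regimes, without (A4) or (A5). The exceptional set of noise laws does not depend on $f$ or $g$.

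**Theorem 3 (Optimality of $K+1$).** *Consider a product family with $R<\infty$ regimes. Suppose that one of the following holds.*

*(a) $D\Gamma$ has rank at most $K-2$ on a nonempty open set. This is automatic if $R\le K-1$.*

*(b) $R=K$, and for some $\lambda$ the maximum of $\lambda\cdot\Gamma$ over some closed ball exceeds its maximum over the boundary.*

*Then a nontrivial diffeomorphism $\chi$ preserves every $p^u$, so the family is not rigid. Moreover, there are two models with this noise that satisfy (A0)–(A3) and (1) with $h=\kappa=\chi$.*

Condition (b) holds, for instance, when two regimes are Gaussian and one has the smaller variance in every coordinate. It survives all common tilts and all uniformly small perturbations of the log-densities. So generic rigidity fails with $K$ regimes.

**Remark.** Theorem 3 concerns guarantees that are valid for all dynamics. For particular decomposed dynamics, Theorem 2(b) lets past states play the role of regimes. For example, take a single regime with transition density proportional to

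$$
\exp\Big(-\tfrac12|z_t-m(z_{t-1})|^2+\sum_k\theta_k(z_{kt})\Big),
$$

where $m$ is smooth and its image lies in no affine hyperplane. Conditional quantiles realize this density by a decomposed $f$. By Theorems 1(b) and 2(b), the system is identifiable for almost every $\theta$. Here $\gamma_k''=0$ for the transition family, so the linear independence condition of Yao et al. (2022) fails for every $\theta$.

## 3 Explicit criteria

The polynomial $P_K$ comes from an elimination argument and is impractical to evaluate. The next two criteria can be checked directly.

**Proposition 4 (Pairwise variability).** *A product family is rigid if, for a dense set of $s$, every two of the vectors $\gamma_k''(s_k)$ are linearly independent modulo $\operatorname{span}\{\gamma_1'(s_1),\dots,\gamma_K'(s_K)\}$.*

A plane contains any number of pairwise independent vectors, so this condition needs only $K+3$ regimes. It follows from (A5) for the noise family and from (A4) for the transition family. Hence Theorem 2 contains the theorem of Hızlı et al. for observed $u$, with no genericity assumption. It also shows that either one of (A4) and (A5) is enough.

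**Theorem 5 (Gaussian noise).** *Let $K\ge3$ and $p^u=\prod_k\mathcal N(\mu_{uk},\sigma_{uk}^2)$ for $u=0,\dots,K$. Define $K\times K$ matrices by*

$$
A_{uk}=\frac{\mu_{uk}}{\sigma_{uk}^2}-\frac{\mu_{0k}}{\sigma_{0k}^2},\qquad B_{uk}=\frac1{\sigma_{0k}^2}-\frac1{\sigma_{uk}^2}.
$$

*If $B$ is invertible and no off-diagonal entry of $B^{-1}A$ is zero, then the family is rigid.*

The condition holds for almost all means and variances. The learned noise need not be Gaussian.

## 4 Discussion

Generic identification of latent dynamics through changes in the noise needs exactly $K+1$ regimes. Several limitations remain.

Theorem 1 uses derivatives of high order, and our value of $N$ is probably far too large. Theorem 2 and Proposition 4 use only two derivatives. We do not classify the exceptional families with $K+1$ regimes, and we do not claim that every family with $K$ regimes fails. The regime must be observed and shared by the two models, so we do not treat the latent choice $u=s_{t-1}$ that Hızlı et al. also discuss. Finally, all statements concern exact distributions, and finite-sample stability is open.

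## References

* Buchholz, Besserve, Schölkopf (2022). Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.
* Buchholz, Rajendran, Rosenfeld, Aragam, Schölkopf, Ravikumar (2023). Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235.
* van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
* Hızlı, Yıldız, Bethge, John, Marttinen (2024). Identifying latent state transition in non-linear dynamical systems. arXiv:2406.03337.
* Hyvärinen, Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. NeurIPS.
* Hyvärinen, Morioka (2017). Nonlinear ICA of temporally dependent stationary sources. AISTATS.
* Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
* Hyvärinen, Sasaki, Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS.
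* Kagan, Linnik, Rao (1973). *Characterization Problems in Mathematical Statistics.* Wiley.
* Khemakhem, Kingma, Monti, Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS.
* Montagna, Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
* Morioka, Hälvä, Hyvärinen (2021). Independent innovation analysis for nonlinear vector autoregressive process. AISTATS.
* Nasr-Esfahany, Alizadeh, Shah (2023). Counterfactual identifiability of bijective causal models. ICML.
* Pereira, Pirio (2015). *An Invitation to Web Geometry.* Springer.
* Teshima, Sato, Sugiyama (2020). Few-shot domain adaptation by causal mechanism transfer. arXiv:2002.03497.
* Vitushkin, Henkin (1967). Linear superpositions of functions. *Russian Math. Surveys* 22(1), 77–125.
* Wang, Wang, Li, Gong, Zhang (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
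* Wendong, Kekić, von Kügelgen, Buchholz, Besserve, Gresele, Schölkopf (2023). Causal component analysis. arXiv:2305.17225.
* Wu (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.
* Yao, Chen, Zhang (2022). Temporally disentangled representation learning. NeurIPS.
* Yao, Sun, Ho, Sun, Zhang (2021). Learning temporally causal latent processes from general temporal data. arXiv:2110.05428.
* Ye, Piya, Jiang, Wang (2026). Meta-iLaD: identifiable latent dynamics via meta-learning of dynamics environments. arXiv:2610.27180.
* Zheng, Zhang (2023). Generalizing nonlinear ICA beyond structural sparsity. arXiv:2311.00866.

## Appendix A. Identifiability theory

### A.1 Preliminaries

Suppose a diffeomorphism $\psi$ sends a product family $(p^u)$ to product densities $(\hat p^u)$. These densities are smooth and positive, and the change of variables formula gives

$$
\sum_kq_k^u(s_k)=\sum_i\hat q_i^u(\psi_i(s))+\log|\det D\psi(s)|. \tag{2}
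$$

Subtracting the equation for $u=0$ gives

$$
\sum_k\gamma_k(s_k)=\sum_i\hat\gamma_i(\psi_i(s)),\qquad\text{that is,}\quad\Gamma=\hat\Gamma\circ\psi. \tag{3}
$$

A matrix is *monomial* if each row and each column has exactly one nonzero entry.

**Lemma 6.** *A diffeomorphism of $\mathbb R^K$ whose Jacobian is monomial on a dense set is trivial.*

*Proof.* Monomial matrices form a closed subset of the invertible matrices, so the Jacobian is monomial everywhere. The positions of its nonzero entries are locally constant, hence constant. Each component therefore depends on one coordinate, and different components depend on different coordinates. ∎

We use three standard facts about semialgebraic sets (van den Dries, 1998).

* (S1) A projection of a semialgebraic set is semialgebraic.
* (S2) A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. In particular, it has measure zero.
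* (S3) If the projection of a semialgebraic set $Z$ has nonempty interior, then it has a $C^1$ section with values in $Z$ over some nonempty open set. This combines definable choice with $C^1$ cell decomposition.

### A.2 A bound on linear superpositions

The next lemma belongs to the subject of Vitushkin and Henkin (1967). Its proof adapts Abel's method of eliminating unknown functions by differentiation (see Pereira and Pirio, 2015). We need a version for truncated power series in which the order of truncation does not depend on the coefficients.

Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[s_1,\dots,s_K]]$.

**Lemma 7.** *Fix $k$ and write $x=s_k$. Let $\psi_1,\dots,\psi_K\in\mathfrak m$, and suppose that for each $i$ there is $j\ne k$ with $\partial_j\psi_i(0)\ne0$. Let $c_{ia}$, for $1\le i\le K$ and $1\le a\le M$, be arbitrary power series. Put*

$$
V_i=\sum_{a=1}^Mc_{ia}\,\mathbb R[\psi_i],\qquad n=(M+1)^K.
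$$

*Then at least one of $1,x,\dots,x^{n-1}$ lies outside $V_1+\dots+V_K+\mathfrak m^n$.*

*Proof.* Let $\mathbb F$ be the fraction field of the power series ring. Extend the order of vanishing to $\mathbb F$ by $\operatorname{ord}(a/b)=\operatorname{ord}a-\operatorname{ord}b$. A partial derivative lowers the order by at most one.

For each $i$, take $j$ as in the statement and set

$$
X_i=\partial_k-\frac{\partial_k\psi_i}{\partial_j\psi_i}\,\partial_j .
$$

This derivation has power series coefficients, and it satisfies $X_i\psi_i=0$ and $X_ix=1$. Call an operator $X_i-b$ a *factor* if $b\in\mathbb F$ and $\operatorname{ord}b\ge-1$. A factor lowers the order of vanishing by at most one.

Say that a subset of $\mathbb F$ has *$i$-length at most $\ell$* if it lies in $\sum_{a=1}^{\ell}c_a\mathbb R[\psi_i]$ for some $c_a\in\mathbb F$. We make two observations.

1. A set of $i$-length at most $\ell$ is annihilated by a product of at most $\ell$ factors. Indeed, discard any zero $c_a$ and put $b=X_ic_1/c_1$. Then $X_i-b$ is a factor. It sends $c_a\phi(\psi_i)$ to $(X_ic_a-bc_a)\phi(\psi_i)$, which is zero for $a=1$. Now induct on $\ell$.

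2. A differential operator of order $r$ over $\mathbb F$ multiplies $i$-length by at most $r+1$. Indeed, it sends $c\,\phi(\psi_i)$ to $\sum_{l=0}^r\tilde c_l\,\phi^{(l)}(\psi_i)$, where the $\tilde c_l$ do not depend on $\phi$.

Start with $L_0=\mathrm{id}$ and $r_0=0$. Suppose $L_{i-1}$ is a product of $r_{i-1}$ factors that annihilates $V_1,\dots,V_{i-1}$. By the second observation, $L_{i-1}V_i$ has $i$-length at most $M(r_{i-1}+1)$. By the first, composing on the left with at most that many factors gives an operator $L_i$ that also annihilates $V_i$. Hence $r_i+1\le(M+1)(r_{i-1}+1)$. So $L=L_K$ is a product of $r\le n-1$ factors and annihilates every $V_i$.

If the lemma were false, we would have $\operatorname{ord}L(x^d)\ge n-r\ge1$ for $d=0,\dots,r$. On the other hand, the commutator of each factor with multiplication by $x$ is the identity. The $r$-fold commutator of $L$ with $x$ is therefore $r!$ times the identity. Applying it to $1$ gives

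$$
r!=\sum_{d=0}^r\binom rd(-x)^{r-d}L(x^d).
$$

The left side has order zero and the right side has order at least one, a contradiction. ∎

### A.3 Proof of Theorem 1: Generic rigidity

**Step 1: the exceptional jets.** Let $\mathcal A$ be the space of univariate polynomials of degree at most $N$ with zero constant term. Let $\mathcal J=\mathcal A^{K(K+1)}$, with elements $\mathbf q=(q_k^u)$. Put

$$
\delta(\mathbf q)=\det\big((q_k^u-q_k^0)'(0)\big)_{u,k=1}^K .
$$

Consider triples $(\mathbf q,\hat{\mathbf q},\psi)$, where $\mathbf q,\hat{\mathbf q}\in\mathcal J$ and $\psi:\mathbb R^K\to\mathbb R^K$ is a polynomial map of degree at most $N+1$ with $\psi(0)=0$. Let $Z$ be the set of triples for which $\delta(\mathbf q)\ne0$, the matrix $D\psi(0)$ is invertible and not monomial, and

$$
\sum_kq_k^u(s_k)\equiv\sum_i\hat q_i^u(\psi_i)+\log\frac{\det D\psi}{\det D\psi(0)}\pmod{\mathfrak m^{N+1}},\qquad u=0,\dots,K. \tag{4}
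$$

The Taylor coefficients in (4) are rational functions of the triple, so $Z$ is semialgebraic. By (S1), so is its projection $\mathcal E\subset\mathcal J$ to the first entry.

Let $\mathcal T\subset\mathcal J$ be the subspace on which $q_k^u$ does not depend on $u$.

**Step 2: in every coset of $\mathcal T$, the set $\mathcal E$ has empty interior.** Suppose not. By (S3), there is a $C^1$ section $\mathbf q\mapsto(\mathbf q,\hat{\mathbf q},\psi)\in Z$ over an open subset of the coset. Fix one of its points.

Some coordinate vector $e_k$ is parallel to no row of $D\psi(0)$, since otherwise $D\psi(0)$ would be monomial. For this $k$, the $\psi_i$ satisfy the hypothesis of Lemma 7.

Let $\theta\in\mathcal A$. Add $\varepsilon\theta$ to $q_k^u$ for all $u$, and differentiate (4) along the section at $\varepsilon=0$. Write $\eta_i^u$ for the derivative of $\hat q_i^u$, and $Y$ for the derivative of $\psi$. Modulo $\mathfrak m^{N+1}$ we obtain

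$$
\theta(s_k)\equiv\sum_i\eta_i^u(\psi_i)+\sum_i(\hat q_i^u)'(\psi_i)\,Y_i+\operatorname{tr}\big((D\psi)^{-1}DY\big)-c, \tag{5}
$$

where the constant $c$ does not depend on $u$.

For $u=1,\dots,K$, put $G_{ui}=(\hat q_i^u-\hat q_i^0)'(\psi_i)$ and $\phi_{iu}=\eta_i^u-\eta_i^0$. Subtracting the equation for $u=0$ in (4) and comparing linear terms gives

$$
\det G(0)\det D\psi(0)=\delta(\mathbf q)\ne0 .
$$

So $G$ is invertible over the power series ring. The same subtraction in (5) gives

$$
Y\equiv-\sum_{i,u}G^{-1}e_u\,\phi_{iu}(\psi_i)\pmod{\mathfrak m^{N+1}}.
$$

Substitute this into (5) for $u=0$. Differentiating $Y$ loses one order, and we get

$$
\theta(s_k)\equiv-c+\sum_i\Big[\eta_i^0(\psi_i)+\sum_{u=1}^Ka_{iu}\,\phi_{iu}(\psi_i)+\sum_{u=1}^Kb_{iu}\,\phi_{iu}'(\psi_i)\Big]\pmod{\mathfrak m^N}.
$$

The power series $a_{iu},b_{iu}$ depend only on the fixed $(\hat{\mathbf q},\psi)$, and not on $\theta$.

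Define $V_i$ using the $M=2K+1$ coefficients $1,a_{iu},b_{iu}$. We have shown that $1,s_k,\dots,s_k^N$ all lie in $\sum_iV_i+\mathfrak m^N$. Since $N=(M+1)^K$, this contradicts Lemma 7.

**Step 3: from jets to maps.** For a family $p^0,\dots,p^K$ and a point $s$, let $j_s\in\mathcal J$ consist of the degree-$N$ Taylor polynomials of $q_k^u(s_k+\cdot)-q_k^u(s_k)$.

Suppose $\psi$ sends the family to product densities. Expand (2) at $s$, centre the target at $\psi(s)$, and drop constant terms. The Taylor polynomials then satisfy (4). Hence

$$
\delta(j_s)\ne0\ \text{ and }\ j_s\notin\mathcal E\quad\Longrightarrow\quad D\psi(s)\text{ is monomial}. \tag{6}
$$

**Step 4: part (a).** By Step 2, $\mathcal E$ has empty interior in $\mathcal J$. By (S2), some nonzero polynomial $Q$ vanishes on $\mathcal E$. Take $P_K=\delta Q$. The first assertion follows from (6) and Lemma 6.

The space $\Theta$ is the solution space of a constant-coefficient linear differential equation of order $2N+1$. So the first $N$ derivatives of an element of $\Theta$ at any given point can be prescribed freely. For each $s$, the perturbed jet $j_s$ is therefore a surjective affine function of $(\theta_k^u)$, and $P_K(j_s)\neq0$ outside a null set. Taking the union of these null sets over $s\in\mathbb Q^K$ proves the second assertion.

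**Step 5: part (b).** Choose a countable dense set $S$ of points at which the independence in (V) holds. For each $s\in S$, choose $K$ regimes which, together with regime $0$, give $\delta(j_s)\ne0$.

Tilting leaves this determinant unchanged. The tilted jet is an affine function of $\theta$ that maps onto $j_s+\mathcal T$. By Step 2 and (S2), it avoids $\mathcal E$ for almost every $\theta$. Since $S$ is countable, for almost every $\theta$ the implication (6) applies at every $s\in S$ and to every $\psi$. Lemma 6 completes the proof. ∎

### A.4 Proof of Theorem 2: Identifiability of the transition function

For each $\hat z$, define the diffeomorphism

$$
\kappa_{\hat z}=f(h(\hat z),\cdot)^{-1}\circ h\circ\hat f(\hat z,\cdot). \tag{7}
$$

By (A1), $\kappa_{\hat z}(\hat s)$ is jointly smooth in $(\hat z,\hat s)$.

Apply $g^{-1}$, and then the inverse of the augmented transition, to $(x_2,x_1)$. By (A0), given $u$, the pair $(\kappa_{\hat z_1}(\hat s_2),h(\hat z_1))$ has the same law as $(s_2,z_1)$. The entries of the latter pair are independent, and $\hat s_2$ is independent of $\hat z_1$. So for every bounded continuous $\varphi$,

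$$
\int\varphi(\kappa_{\hat z}(\hat s))\,\hat p^u(\hat s)\,d\hat s=\int\varphi(s)\,p^u(s)\,ds
$$

for almost every $\hat z$ under the law of $\hat z_1$. This law has full support by (A1) and (A3), and the left side is continuous in $\hat z$. Hence

$$
\kappa_{\hat z}\text{ sends }\hat p^u\text{ to }p^u\text{ for all }\hat z\text{ and }u. \tag{8}
$$

In case (a), rigidity and (8) show that each $\kappa_{\hat z}$ is trivial. If (A2) holds, the two outer maps in (7) are element-wise, so $h$ is trivial too.

In case (b), (7) and (8) show that $h^{-1}$ sends each true transition density to a learned one, which is a product by (A2). So $h$ is trivial, and by (7) each $\kappa_{\hat z}$ is trivial.

In both cases it remains to remove the dependence on $\hat z$. We use the uniqueness of monotone transport, as in Nasr-Esfahany et al. (2023). The matrix $D\kappa_{\hat z}(\hat s)$ is monomial and continuous on $\mathbb R^{2K}$, so the positions and signs of its nonzero entries are constant. The $k$-th component of $\kappa_{\hat z}$ is thus a monotone function of a fixed coordinate $\hat s_i$, in a fixed direction. By (8) it equals $F_k^{-1}\circ\hat F_i$ in the increasing case and $F_k^{-1}\circ(1-\hat F_i)$ in the decreasing case, where $F_k,\hat F_i$ are the marginal distribution functions in regime $0$. So $\kappa_{\hat z}=\kappa$ does not depend on $\hat z$, and (7) becomes (1).

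For (c), let $\psi$ be a nontrivial diffeomorphism sending $(p^u)$ to a product family $(\hat p^u)$. Take $\hat g=g$ and $\hat f(z,\hat s)=f(z,\psi^{-1}(\hat s))$, with the same initial law. Then $h=\mathrm{id}$ and $\kappa=\psi^{-1}$. ∎

### A.5 Proof of Theorem 3: Optimality of $K+1$

We use measure-preserving flows, as do Buchholz et al. (2022, 2023). It suffices to find a nonzero, smooth, compactly supported vector field $X$ with $\operatorname{div}(p^uX)=0$ for all $u$. Its flow at a small positive time is a diffeomorphism $\chi\ne\mathrm{id}$ that preserves every $p^u$ and is the identity outside a compact set. For $K\ge2$, the only trivial map that is the identity outside a compact set is the identity itself. So $\chi$ is nontrivial.

**Case (a).** On a smaller open set, $D\Gamma$ has constant rank. By the constant rank theorem there are local coordinates $y$ in which $\Gamma$ does not depend on $y_1$ or $y_2$. Let $\rho$ be the density of $p^0$ in these coordinates, so that $p^u$ has density $\rho e^{\Gamma_u}$, with $\Gamma_0=0$. For a nonzero bump function $\beta$ supported in the chart, put

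$$
X=\rho^{-1}(\partial_2\beta,-\partial_1\beta,0,\dots,0).
$$

Then $\operatorname{div}(\rho e^{\Gamma_u}X)=0$ for all $u$, as required.

**Case (b).** Choose $c$ strictly between the two maxima. Let $U$ be the part of the ball where $\lambda\cdot\Gamma>c$. It is open and nonempty, and its closure lies in the interior of the ball. If $D\Gamma$ has rank at most $K-2$ throughout $U$, case (a) applies.

Otherwise define a vector field $Y$ by

$$
Y\cdot v=\det(\nabla\Gamma_1,\dots,\nabla\Gamma_{K-1},v).
$$

It is nonzero somewhere in $U$ and orthogonal to every $\nabla\Gamma_u$. It is divergence-free because $d\Gamma_1\wedge\dots\wedge d\Gamma_{K-1}$ is closed. Take a smooth $\zeta$ that vanishes on $(-\infty,c]$ and is positive elsewhere. Put $X=\zeta(\lambda\cdot\Gamma)Y/p^0$ in the ball and $X=0$ outside. In the ball, each $p^uX$ is $Y$ times a function of $\Gamma$, so it is divergence-free.

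**The two models.** Choose $M$ so that $\chi$ is the identity outside $[-M,M]^K$. Take any $g$ and any decomposed $f$ satisfying (A1) with $f_k(z,s)=s_k$ whenever $|s_k|\le M$. Then $f(z,\cdot)$ is the identity on the cube and preserves its complement, so it commutes with $\chi$. Put

$$
\hat g=g\circ\chi,\qquad\hat f(\hat z,\hat s)=f(\chi(\hat z),\hat s),\qquad\hat p^u=p^u,\qquad\hat z_0=\chi^{-1}(z_0).
$$

The transition $\hat f$ is decomposed, and $\chi(\hat z_t)=f(\chi(\hat z_{t-1}),\chi(\hat s_t))$. Since $\chi(\hat s_t)\sim p^u$, the observations have the same law in both models. ∎

### A.6 Proof of Proposition 4: Pairwise variability

Let $\psi$ send the family to product densities. Fix $s$ in the dense set and put $H=D\psi(s)^{-1}$. By (3), $\Gamma\circ\psi^{-1}$ is a sum of univariate functions, so its mixed second derivatives vanish. Let $n_k$ be the class of $\gamma_k''(s_k)$ modulo the span of the first derivatives. The chain rule gives

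$$
\sum_kH_{ki}H_{kj}\,n_k=0\qquad(i\ne j).
$$

We finish with an eigenvector argument in the style of Hyvärinen and Morioka (2017). Since the $n_k$ are pairwise independent, there are linear functionals $\ell_1,\ell_2$ such that all $\ell_1(n_k)$ are nonzero and the ratios $\ell_2(n_k)/\ell_1(n_k)$ are distinct.

Put $D_a=\operatorname{diag}(\ell_a(n_k))$ for $a=1,2$. Both matrices $H^\top D_aH$ are diagonal, and hence so is $H^{-1}D_1^{-1}D_2H$. The columns of $H$ are therefore eigenvectors of a diagonal matrix with distinct entries. So $H$ is monomial, and Lemma 6 applies. ∎

### A.7 Proof of Theorem 5: Gaussian noise

The use of critical points below is inspired by the classical theory of double translation surfaces (see Pereira and Pirio, 2015). The elimination in Step 2 is of Darmois–Skitovich type (Kagan et al., 1973).

Let $\psi$ send the family to product densities. Let $C=B^{-1}A$, with columns $c_k$. Multiply (3) by $B^{-1}$ and absorb constants into $\hat\gamma_1$. We may then assume that

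$$
\gamma_k(x)=c_kx+\tfrac12e_kx^2 .
$$

Put $E_k=\operatorname{span}(c_k,e_k)$. Since $K\ge3$ and the off-diagonal entries of $C$ are nonzero, $E_k$ is a plane containing no $e_j$ with $j\ne k$. Let $\hat E_i$ be the span of the values of $\hat\gamma_i'$.

**Step 1: $\dim\hat E_i\le2$.** Let $\Lambda$ be the set of $\lambda\in\mathbb R^K$ with no zero coordinate. For $\lambda\in\Lambda$, the function $\lambda\cdot\Gamma$ has exactly one critical point $\xi(\lambda)$, given by $\xi_k=-\lambda\cdot c_k/\lambda_k$. Hence $\lambda\cdot\hat\Gamma$ has exactly one critical point, $t(\lambda)=\psi(\xi(\lambda))$.

The critical set of $\lambda\cdot\hat\Gamma$ is the product of the zero sets of the functions $\lambda\cdot\hat\gamma_i'$. So each of these functions has exactly one zero, namely $t_i(\lambda)$. In particular, $t_i(\lambda)$ depends only on the restriction of $\lambda$ to $\hat E_i$, up to a nonzero scalar.

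Suppose three values of $\hat\gamma_i'$ were linearly independent. Some $\lambda\in\Lambda$ would then give $\lambda\cdot\hat\gamma_i'$ the signs $+,-,+$ at the three points, taken in increasing order. This would produce two zeros. Hence $\dim\hat E_i\le2$.

**Step 2: the planes agree.** Equating critical values gives

$$
-\sum_k\frac{(\lambda\cdot c_k)^2}{2\lambda_k}=\sum_i\lambda\cdot\hat\gamma_i(t_i(\lambda))\qquad(\lambda\in\Lambda). \tag{9}
$$

The $j$-th term on the left is annihilated by $\partial_v$ for $v\perp E_j$. Since $\hat\gamma_i$ takes values in $\hat\gamma_i(0)+\hat E_i$, the $i$-th term on the right is a linear function plus a smooth function annihilated by $\partial_v$ for $v\perp\hat E_i$.

Let $J$ be the set of $k$ for which $E_k$ equals none of the $\hat E_i$. Fix $k\in J$, and let $n$ be the number of $i$ with $e_k\in\hat E_i$. For each of the $2K-1$ spaces $E_j$ ($j\ne k$) and $\hat E_i$, choose an orthogonal vector $v$ as follows.

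* If the space does not contain $e_k$, take $v_k=1$.
* If it contains $e_k$, then it does not contain $c_k$. Take $v\cdot c_k=1$, and note that $v_k=0$.

Apply all these derivatives $\partial_v$ to (9). Only the $k$-th term on the left can survive. In the variables $\alpha=\lambda\cdot c_k$ and $\beta=\lambda_k$, we obtain

$$
\partial_\alpha^{\,n}\prod_{l=1}^{m}(\partial_\beta+a_l\partial_\alpha)\,\frac{\alpha^2}{\beta}=0,\qquad m=2K-1-n,
$$

for some constants $a_l$. If $n\le2$, the coefficient of $\alpha^{2-n}\beta^{-1-m}$ on the left is nonzero. So $n\ge3$.

The planes $E_j$ are distinct, so at least $K-|J|$ of the $\hat E_i$ equal some $E_j$ with $j\notin J$. These contain no $e_k$ with $k\in J$. There are at most $|J|$ other $\hat E_i$, and each contains at most two coordinate vectors. Therefore $3|J|\le2|J|$, and $J$ is empty. After permuting the components of $\psi$, we have $\hat E_k=E_k$ for all $k$.

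**Step 3: the curves agree.** Put $\tau_k=\gamma_k'(\xi_k)=c_k+\xi_ke_k$. Then $\nabla\xi_k=-\tau_k/\lambda_k\ne0$. The map $\xi_k:\Lambda\to\mathbb R$ is also onto. Indeed, $c_k+xe_k$ has at least two nonzero coordinates for every $x$, so its orthogonal complement meets $\Lambda$.

The number $\xi_k(\lambda)$ determines the restriction of $\lambda$ to $E_k$ up to a nonzero scalar. By Step 1, $t_k=r_k\circ\xi_k$ for some $r_k:\mathbb R\to\mathbb R$. This function is smooth because $\xi_k$ is a surjective submersion.

Let $d_k=\hat\gamma_k\circ r_k-\gamma_k$. The vector $d_k'(\xi_k)$ lies in $E_k\cap\lambda^\perp=\mathbb R\tau_k$, so we may write it as $w_k\tau_k$. By (3), $\sum_kd_k(\xi_k(\lambda))=0$. Differentiating in $\lambda$ gives

$$
\sum_k\frac{w_k}{\lambda_k}\,\tau_k\tau_k^\top=0. \tag{10}
$$

Each principal minor of order $K-1$ of the matrix $[\tau_1,\dots,\tau_K]=C+\operatorname{diag}\xi$ is a nonzero rational function of $\lambda$. To see this for the minor omitting index $j$, take $\lambda_j=1$ and all other coordinates equal to $\varepsilon$. Then $\xi_k=-C_{jk}/\varepsilon+O(1)$ for $k\ne j$, and the diagonal dominates as $\varepsilon\to0$. So on a dense subset of $\Lambda$, any $K-1$ of the $\tau_k$ are linearly independent.

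At such a point, fix $k$ and some $j\ne k$. Choose $v$ orthogonal to all $\tau_l$ with $l\notin\{j,k\}$, and $v'$ orthogonal to $\tau_j$, with neither orthogonal to $\tau_k$. Multiplying (10) by $v^\top$ on the left and $v'$ on the right gives $w_k=0$.

By continuity and the surjectivity of $\xi_k$, each $d_k$ is constant, and $\sum_kd_k=0$. Since $\gamma_k'$ never vanishes, neither does $r_k'$. Since $\gamma_k$ is unbounded on both half-lines, so is $r_k$. Hence $r=(r_1,\dots,r_K)$ is an element-wise diffeomorphism with $\hat\Gamma\circ r=\Gamma$. The map $\chi=r^{-1}\circ\psi$ therefore satisfies $\Gamma\circ\chi=\Gamma$, and it fixes every point $\xi(\lambda)$.

**Step 4: $\chi$ is the identity.** The equation $\Gamma(\chi(s))=\Gamma(s)$ reads

$$
\big[C+\tfrac12\operatorname{diag}(s+\chi(s))\big]\,(\chi(s)-s)=0. \tag{11}
$$

Equivalently, $\chi_k^2-s_k^2=2\,(C(s-\chi))_k$. Summing over $k$ gives $|\chi|\le|s|+\text{const}$. Hence $|\chi_k^2-s_k^2|\le b(1+\|s\|_1)$ for some $b>0$. It follows that $\chi_k$ has no zero on

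$$
U_k=\{s:\ s_k>0,\ s_k^2>b(1+\|s\|_1)\}.
$$

This set is the region above the graph of a continuous function, so it is connected.

The set $U_k$ also contains a fixed point of $\chi$. To find one, fix nonzero $\lambda_j$ for $j\ne k$ with $\sum_{j\ne k}\lambda_jC_{jk}<0$, and let $\lambda_k\downarrow0$. Then $\xi_k\to+\infty$ while the other $\xi_j$ stay bounded. Consequently $\chi_k>0$ on $U_k$.

For large $M$, all $\chi_k$ are thus positive near $(M,\dots,M)$, and the matrix in (11) is invertible there. So the interior $W$ of the fixed-point set of $\chi$ is nonempty.

Suppose $W$ has a boundary point $s^*$. Then $s^*$ lies in the closure of $W$ and in the closure of the open set $\{s:\chi(s)\ne s\}$. Let $\Delta(s)$ be the determinant of the matrix in (11), which is a smooth function of $s$. It vanishes wherever $\chi(s)\ne s$, so its Taylor series at $s^*$ is zero. On $W$ it equals the nonzero polynomial $\det(C+\operatorname{diag}s)$, so its Taylor series at $s^*$ is nonzero. This contradiction shows that $W=\mathbb R^K$. Hence $\psi=r$ is trivial. ∎
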